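# Robust recovery for stochastic block models, without independence

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider community recovery in sparse graphs that an adversary has tampered with. Mohanty, Raghavendra & Wu [MRW24] showed that every stochastic block model above the *Kesten–Stigum (KS) threshold* admits an efficient recovery algorithm that survives $\delta n$ edge edits. We ask: *does the input have to be close to a sample from the block model at all?*

It does not. The adversary may take an Erdős–Rényi graph of any average degree $D$, keep *any* subgraph, add $\delta n$ arbitrary edges, and choose the communities last. If the constant-radius neighborhoods have roughly the statistics of a block model above the KS threshold, then a polynomial time algorithm recovers the communities with correlation $D^{-O(1)}$. Neither $\delta$ nor the algorithm depends on $D$, and a polynomial loss in $D$ is necessary. The Erdős–Rényi graph can be replaced by any spread random graph, and the Poisson tree of the block model by any unimodular tree of finite mean degree.

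The proof has three parts:

1. An inequality between the determinant of a covariance matrix and its Bethe approximation, proved by counting graphs.
2. A transfer theorem: a local operator that is positive on the universal cover is positive on the graph, up to a sparse error and an error of bounded rank. It holds for all subgraphs at once and uses no trace method.
3. A weighting of paths, built by percolation, that separates the communities from the spectrum of the universal cover.

## 1 Introduction

The stochastic block model (SBM) is a standard setting for studying when hidden structure in a sparse graph can be found efficiently, and how far the answer depends on the details of the model.

**Definition 1.1.** Let $\pi$ be a positive distribution on $[k]$, let $\mathrm M$ be a symmetric nonnegative matrix with $\mathrm M\pi=\mathbf 1$, and let $d>0$. In $\mathrm{SBM}_n(\mathrm M,\pi,d)$ each vertex $v\in[n]$ receives an independent color $x_v\sim\pi$. Each pair $uv$ then becomes an edge independently with probability $\mathrm M_{x_u,x_v}d/n$. *Community recovery* asks for a partition correlated with $x$, given only the graph.

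Near a typical vertex, the graph looks like a Poisson$(d)$ Galton–Watson tree whose colors follow the Markov chain $T=\mathrm M\,\mathrm{diag}(\pi)$. Let $\lambda$ be a nontrivial eigenvalue of $T$ of largest modulus.

**Computational thresholds.** Decelle, Krzakala, Moore & Zdeborová [DKMZ11] predicted that efficient recovery becomes possible at the Kesten–Stigum threshold $d\lambda^2=1$ [KS66]. Algorithms above the threshold were given in [Mas14, MNS18, BLM15, AS18, HS17]. For two symmetric communities, recovery below it is impossible [MNS15].

**Robust algorithms.** Banks, Mohanty & Raghavendra [BMR21] showed that *detection* above the threshold survives $\delta n$ adversarial edge edits. Recovery was achieved by Ding, d'Orsi, Nasser & Steurer [DdNS22] for two communities, and by Mohanty, Raghavendra & Wu [MRW24] for all block models. Hopkins, Hua, Mohanty, Rajaraman & Steurer [HHMRS26] recently obtained nearly optimal accuracy for two symmetric communities.

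In each of these recovery theorems, all but a tiny fraction of the input is an honest sample with conditionally independent edges. The proofs use this through trace-method bounds on the spectrum of the honest sample. For example, [MRW24] deduces from [BLM15] that the Bethe Hessian has at most $k$ negative eigenvalues.

**Local statistics and spread.** We show that two much weaker properties suffice. The first concerns only neighborhoods of constant radius.

**Definition 1.2.** A colored graph $(G,x)$ is *$(R,\delta)$-faithful* if the law of the colored radius-$R$ ball around a uniformly random vertex is within total variation distance $\delta$ of the law of the same ball in the colored tree.

The second does not mention colors. It relaxes the notion of a spread measure [FKNP21] by a factor $D^n$.

**Definition 1.3.** For $D\ge2$, a random graph $\mathbf H$ on $[n]$ is *$D$-spread* if every graph $F$ on $[n]$, with $e(F)$ edges, satisfies
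$$\Pr[F\subseteq \mathbf H]\le D^n\,(D/n)^{e(F)}.$$

**Theorem 1.4 (Informal version of Theorem 4.2).** *For every block model above the KS threshold there are constants $R,\delta,K>0$ and a polynomial time algorithm with the following property. Let $\mathbf H$ be any $D$-spread random graph. With probability at least $1-2^{-n}$, for **every** graph $G$ with at most $\delta n$ edges outside $\mathbf H$, and **every** coloring $x$ such that $(G,x)$ is $(R,\delta)$-faithful, the output of the algorithm on $G$ has correlation at least $D^{-K}$ with $x$.*

The algorithm sees neither $\mathbf H$ nor $D$. A block model sample is $O(1)$-spread and stays faithful under a small linear number of edits. So Theorem 1.4 contains the main theorem of [MRW24]. It also covers the following inputs.

- *Adversarial graphs and colorings.* Take $\mathbf H\sim G(n,D/n)$ with $D$ far larger than $d$. Nothing is planted in $\mathbf H$. The adversary inspects it and then selects every edge of $G$ and every color.
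- *Rare events and dependent edges.* Conditioning on an event of probability $e^{-Cn}$, or reweighting by a density at most $e^{Cn}$, multiplies $D$ by at most $e^C$. Recovery survives any such change that keeps the local statistics, however large the constant $C$.
- *Other local geometries.* The formal theorem allows any unimodular tree $\mathbb T$ of finite mean degree. The threshold is $\lambda^2\,\mathrm{br}(\mathbb T)>1$, where $\mathrm{br}$ is the branching number. This includes regular block models and bounded-degree configuration models with communities. They are $O(1)$-spread because a uniform matching on $\Omega(n)$ points contains $j$ given pairs with probability at most $(O(1)/n)^j$.

Faithfulness alone is not enough. On some faithful $D$-spread inputs no estimator has correlation above $d/D$ (Appendix A), so the best possible guarantee is $D^{-\Theta(1)}$.

If a list of answers is allowed, accuracy need not be lost.

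**Theorem 1.5 (Informal version of Theorem 7.2).** *For two symmetric communities above the KS threshold, in the setting of Theorem 1.4 with $D$ constant, one can efficiently output a list of constant size containing a coloring whose accuracy is within $\varepsilon$ of the information-theoretic optimum of the uncorrupted model. Here $R$ and $\delta$ depend on $\varepsilon$. The same holds for $k$ symmetric communities in the regime of Gu & Polyanskiy [GP23].*

**Remark 1.6.** We do not optimize the constants or the running time. For an honest two-community sample with $\delta n$ edits, [HHMRS26] outputs a single coloring in nearly linear time, which Theorem 1.5 does not. Against our adversary a list is unavoidable.

### 1.1 Related work

**Corruption models.** The closest results are [MRW24] and [HHMRS26], discussed above. Node corruptions reduce to edge corruptions at constant degree [DdHS23]. Dong & McKenzie [DM26] show that Bethe Hessian eigenvectors achieve weak recovery in the uncorrupted model. The idea of constraining a semidefinite program by path statistics comes from [BMR21].

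**Semirandom models.** David & Feige [DF16] study colorings planted adversarially in random host graphs. Makarychev, Makarychev & Vijayaraghavan [MMV14] study partitioning with dependent, permutation-invariant edges. These results do not address the KS threshold. Moitra, Perry & Wein [MPW16] show that an adversary who may change the local statistics can move the threshold, even by monotone changes.

**Spectra and entropy.** The theorems of Friedman [Fri08] and Bordenave & Collins [BC19] compare random regular graphs and random lifts with their universal covers. Our transfer theorem has a weaker conclusion, but it holds simultaneously for all bounded-degree subgraphs of a spread graph and all bounded weights. Its proof is in the spirit of the counting arguments of Bowen [Bow10] and the Gaussian entropy method of Backhausz & Szegedy [BS19]. Austin [Aus25] uses related log-determinant functionals to study random unitary representations.

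### 1.2 Organization

Section 2 outlines the proof and Section 3 sets up notation. Section 4 presents the algorithm and derives the main theorem from two results: the transfer theorem, proved in Section 5, and the construction of path weights, given in Section 6. Section 7 treats optimal accuracy. The appendices give the lower bound and compare definitions of recovery.

## 2 Technical overview

We build a matrix $A$ that counts weighted paths of a constant length $\ell$, with weight about $d^\ell$ through each vertex. On the universal cover, $A$ has norm about $d^{\ell/2}$. On a faithful input, a centered community vector $y$ has $y^\top Ay\approx(d\lambda)^\ell n$. Above the threshold this is much larger than $d^{\ell/2}n$. Both facts are local. The difficulty is that an adversarial graph might have very many other directions with equally large quadratic form.

**Many outliers make a graph compressible.** Let $X$ be a correlation matrix with $\|X\|_F\ll n$, so that most pairs of vertices are nearly uncorrelated. Draw $m$ samples from $N(0,X)$. Relative to white noise, describing them costs $-\frac m2\log\det X$ nats. Given the samples, an edge $uv$ stands out among all pairs, which saves $-\frac m2\log(1-X_{uv}^2)$ nats in describing it. A bounded-degree subgraph of a spread graph cannot be compressed by more than $O(n\log D)$ nats. Taking $m\gg\log D$ gives
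$$\log\det X\le\sum_{uv\in E}\log(1-X_{uv}^2)+\alpha n$$
for any small constant $\alpha$.

**Differentiating the inequality.** Let $L$ be a nearest-neighbor operator that is strictly positive on the cover. Its inverse there is the covariance of a Gaussian Markov field. For this covariance the inequality is tight, and the gradient of the right side is $L$ itself. Adding a positive semidefinite matrix $Y$ can only increase the left side. Hence $\langle L,Y\rangle$ cannot be very negative if $\|Y\|_F\ll n$. When the covariance is $t^{\mathrm{dist}(u,v)}$, the operator $L$ is a multiple of the Bethe Hessian.

**Recovery.** It follows that every positive semidefinite $X$ with bounded diagonal and large $\langle A,X\rangle$ has $\|X\|_F=\Omega(n)$. These matrices form a convex set containing $yy^\top$. Its point of least norm is therefore correlated with $yy^\top$, for all faithful colorings at once.

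## 3 Preliminaries

Finite graphs are simple and have vertex set $[n]$. We assume that $n$ is large in terms of all parameters other than $D$. We treat convex programs as solved exactly, since inverse polynomial errors do not affect the bounds.

**Correlation.** For $\sigma\in\{\pm1\}^n$ with mean $\bar\sigma$, define
$$\mathrm{corr}(\sigma,x)=\sum_{i\in[k]}\Big(\frac1n\sum_{v:\,x_v=i}(\sigma_v-\bar\sigma)\Big)^2 .$$
Appendix B relates our guarantee to the definition in [MRW24].

**Tree models.** A random rooted locally finite tree $(\mathbb T,o)$ is *unimodular* if it obeys the mass transport principle
$$\mathbb E\sum_v f(\mathbb T,o,v)=\mathbb E\sum_v f(\mathbb T,v,o)\qquad\text{for all }f\ge0.$$
Local limits of finite graphs are unimodular. The property is preserved by adding independent marks and by passing to the percolation cluster of the root [AL07].

**Fact 3.1** ([AL07, Theorems 6.1 and 6.2]). *An almost surely infinite unimodular tree has $\mathbb E\deg(o)\ge2$. Equality holds only if it almost surely has at most two ends.*

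A *tree model* consists of a unimodular tree with $\mathbb E\deg(o)<\infty$ and a reversible transition matrix $T$ on $[k]$ with stationary distribution $\pi>0$. Given $\mathbb T$, the color of the root is drawn from $\pi$, and colors are passed along the edges by $T$.

Let $\lambda$ be an eigenvalue of largest modulus of $T$ on functions of $\pi$-mean zero. Let $\psi$ be a corresponding eigenvector with $\|\psi\|_\infty=1$. Then
$$\mathbb E[\psi(x_u)\psi(x_v)\mid\mathbb T]=\lambda^{\mathrm{dist}(u,v)}\|\psi\|_\pi^2. \tag{1}$$

Let $p_c(\mathbb T)$ be the critical probability of bond percolation. For infinite trees it equals $1/\mathrm{br}(\mathbb T)$ [Lyo90]. The model is *above the KS threshold* if $p_c(\mathbb T)<\lambda^2$ with positive probability. For the Poisson$(d)$ tree this means $d\lambda^2>1$. For two symmetric colors it is the reconstruction threshold on general trees [EKPS00].

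**Fact 3.2.** *For all $R,\delta$ there is $\delta'>0$ such that, with high probability over $(\mathbf G,x)\sim\mathrm{SBM}_n(\mathrm M,\pi,d)$, the pair $(G,x)$ is $(R,\delta)$-faithful for every $G$ within $\delta'n$ edits of $\mathbf G$.*

*Proof.* The empirical law of colored balls in $\mathbf G$ converges in probability to the law on the tree (see [BLM15]). So for some $N$, all but $\delta n/4$ vertices have at most $N$ vertices within distance $2R$. Each endpoint of an edit is within distance $R$ of at most $N$ such vertices. Balls that contain no endpoint are unchanged. Take $\delta'=\delta/8N$. ∎

**Local operators.** A *local operator* $L$ on $G$, with block size $r$ and range $R$, assigns an $r\times r$ matrix $L(\gamma)$ to each nonbacktracking walk $\gamma$ of length between $0$ and $R$. It defines two objects.

- The $rn\times rn$ matrix $L$ has blocks $L_{uv}=\sum_{\gamma:u\to v}L(\gamma)$.
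- The *lift* $\widetilde L$ acts on square-summable $\mathbb R^r$-valued functions on the universal cover, which has one tree per component of $G$. Its block between two vertices is $L(\gamma)$, where $\gamma$ is the projection of the path joining them.

Lifts are exactly the finite-range operators that commute with deck transformations. Moreover $L_{uv}=\sum_{v'}\widetilde L_{u'v'}$, where $u'$ is any vertex over $u$ and $v'$ ranges over the vertices over $v$. Hence lifting respects sums, products and transposes.

We call $L$ *$s$-bounded* if the maximum degree of $G$, the range, the block size and all norms $\|L(\gamma)\|$ are at most the integer $s$. By padding with zeros we may take the block size to be exactly $s$.

The next bound is a form of Haagerup's inequality [Haa79].

**Lemma 3.3.** *Suppose $L$ is supported on walks of length $\ell$, and $\sum_{\gamma:\gamma_j=v}\|L(\gamma)\|^2\le Q$ for all $v$ and $j$. Then $\|\widetilde L\|\le(\ell+1)\sqrt Q$.*

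*Proof.* Root each tree of the cover, and let $V_j(w)$ be the set of descendants $j$ levels below $w$. Consider the walks whose vertex nearest the root is $\gamma_j=w$. They start in $V_j(w)$, end in $V_{\ell-j}(w)$, and are determined by their endpoints. By Cauchy–Schwarz, they contribute at most $\sqrt Q\,\|y|_{V_j(w)}\|\,\|y'|_{V_{\ell-j}(w)}\|$ to $\langle y,\widetilde Ly'\rangle$. For fixed $j$ the sets $V_j(w)$ are disjoint, so the sum over $w$ is at most $\sqrt Q\|y\|\|y'\|$. Now sum over $j$. ∎

## 4 Recovery algorithm

Fix a tree model above the KS threshold, and fix $p<\lambda^2$ with $\Pr[p_c(\mathbb T)<p]>0$. Let $\ell$ be a large even constant, and put
$$Q=p^{-\ell},\qquad \nu=(\ell+1)\sqrt{2Q}.$$

---

**Algorithm 4.1.** The input is a graph $G$, and the output is $\sigma\in\{\pm1\}^n$.

**Phase 1: Weighting paths.** Compute the weights $w(\gamma)\in[0,1]$ of Lemma 6.1 on the paths of length $\ell$ in $G$. They depend only on bounded neighborhoods, and the total weight through each vertex is at most $Q$. Let $A_{uv}$ be the total weight of the paths with endpoints $u$ and $v$.

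**Phase 2: Finding the solution of least norm.** Compute the matrix $X^\star$ of least Frobenius norm in
$$\mathcal K=\{X\succeq0:\ X_{vv}\le1\text{ for all }v,\ \ \langle A,X\rangle\ge(\nu+2)n\}.$$
If $\mathcal K$ is empty, output anything.

**Phase 3: Rounding.** Raise the diagonal entries of $X^\star$ to $1$. Sample a centered Gaussian vector with this covariance and output its signs.

---

Norm minimization is used in a similar way in [HS17, RY20]. The rounding is that of Nesterov [Nes98].

### 4.1 Analysis of the algorithm

**Theorem 4.2.** *For every tree model above the KS threshold there are $\ell,R,K$ and $\delta>0$ such that the following holds for all $D\ge2$ and every $D$-spread $\mathbf H$, with probability at least $1-2^{-n}$. For every graph $G$ with at most $\delta n$ edges outside $\mathbf H$, and every $x$ such that $(G,x)$ is $(R,\delta)$-faithful, the output of Algorithm 4.1 satisfies*
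$$\mathbb E_\sigma\,\mathrm{corr}(\sigma,x)\ge D^{-K}.$$

*Proof.* **The communities are feasible.** Write $\psi(x)$ for the vector $(\psi(x_v))_v$. The quantity $\psi(x_v)\,(A\psi(x))_v$ is at most $Q$ in absolute value. It is determined by the colored ball of some constant radius $R$ around $v$. On the tree the weights do not depend on the colors. So by (1) and Lemma 6.1, its expectation at the root is at least
$$\mu=c\,\|\psi\|_\pi^2\,\lambda^\ell Q/(\ell+1),$$
where $c>0$ does not depend on $\ell$. Since $\lambda^\ell\sqrt Q=(\lambda^2/p)^{\ell/2}$ grows exponentially, we can fix $\ell$ with $\mu\ge4(\nu+2)+6$.

Take $\delta\le1/Q$. Faithfulness gives $\psi(x)^\top A\psi(x)\ge(\mu-2\delta Q)n$. It also gives $|\bar\psi|\le2\delta$, where $\bar\psi$ is the mean of $\psi(x)$. Put
$$y=\tfrac12\big(\psi(x)-\bar\psi\mathbf 1\big)\in[-1,1]^n .$$
The matrix $A$ is nonnegative with row sums at most $Q$. Therefore
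$$y^\top Ay\ge\tfrac14(\mu-6\delta Q)n\ge(\nu+2)n,$$
and $yy^\top\in\mathcal K$.

**Every feasible matrix is large.** The paths of positive weight form a subgraph of bounded degree. On it, $L=\nu I-A$ is an $s$-bounded local operator for a constant $s$. Each path has two orientations, so Lemma 3.3 applies with $2Q$ and gives $\widetilde L\succeq0$.

Apply Theorem 5.1 with $\varepsilon=1$, decreasing $\delta$ if necessary, and call its exponent $K'$. Every $X\succeq0$ with diagonal entries at most $1$ and $\|X\|_F\le D^{-K'}n$ then has $\langle A,X\rangle\le(\nu+1)n$. Hence $\|X^\star\|_F>D^{-K'}n$.

**Correlation.** Since $\mathcal K$ is convex, minimality gives $\langle X^\star,yy^\top-X^\star\rangle\ge0$. Thus $y^\top X^\star y\ge D^{-2K'}n^2$.

Let $X\succeq X^\star$ be the covariance in Phase 3. Then $\mathbb E\sigma_u\sigma_v=\arcsin(X_{uv})/\arcsin(1)$. The Taylor coefficients of $\arcsin$ are nonnegative, and entrywise powers of $X$ are positive semidefinite. So $\mathbb E\sigma\sigma^\top\succeq X/2$, and
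$$\mathbb E\langle\sigma,y\rangle^2\ge\tfrac12D^{-2K'}n^2. \tag{2}$$
Finally $\langle\sigma,y\rangle=\frac12\langle\sigma-\bar\sigma\mathbf 1,\psi(x)\rangle$, so Cauchy–Schwarz gives $\langle\sigma,y\rangle^2\le\frac k4n^2\,\mathrm{corr}(\sigma,x)$. As $D\ge2$, constant factors can be absorbed into $K$. ∎

## 5 Positivity on the universal cover

This section contains the only use of the randomness of $\mathbf H$.

**Theorem 5.1 (Transfer theorem).** *For all $s$ and $\varepsilon\in(0,1]$ there are $K$ and $\delta>0$ such that the following holds for all $D\ge2$ and every $D$-spread $\mathbf H$, with probability at least $1-2^{-n}$. Let $G$ be any graph with at most $\delta n$ edges outside $\mathbf H$. Let $L$ be any $s$-bounded local operator on $G$ with $\widetilde L\succeq0$. Then*
$$\langle L,X\rangle\ge-\varepsilon n$$
*for every $X\succeq0$ with diagonal entries at most $1$ and $\|X\|_F\le D^{-K}n$.*

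We first prove the determinant inequality. We then treat operators of range one, and finally reduce the general case to them.

### 5.1 A determinant inequality

Let $X$ be a positive definite matrix with $r\times r$ blocks indexed by vertices. Write $X_v$ for its diagonal block at $v$, and $X_e$ for its $2r\times2r$ principal submatrix on an edge $e$. The *Bethe approximation* to $\log\det X$ on a graph $F$ is
$$\mathcal B_F(X)=\sum_v\log\det X_v+\sum_{e=uv\in F}\big(\log\det X_e-\log\det X_u-\log\det X_v\big).$$

Fix $r$, $b\ge2$ and $\alpha>0$. A graph $F$ of maximum degree at most $b$ is *$\rho$-exceptional* if some $X$ satisfies
$$X\succeq I/b,\qquad X_v\preceq bI\ \text{ for all }v,\qquad\|X\|_F\le\rho n,\qquad\log\det X>\mathcal B_F(X)+\alpha n .$$

**Lemma 5.2.** *There is $K_0=K_0(r,b,\alpha)$ such that for every integer $m\ge1$, with $\rho=\exp(-K_0m)$,*
$$\sum_{F\ \rho\text{-exceptional}}n^{-e(F)}\le\exp\big(K_0n-\alpha mn/4\big).$$

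*Proof.* **Gaussian pairs.** Let $\mathcal C$ be the set of $r\times r$ matrices of operator norm at most $1-b^{-2}$. For $c\in\mathcal C$ put
$$\Sigma_c=\begin{pmatrix}I&c\\c^\top&I\end{pmatrix}.$$
Let $h_c$ be the density of $N(0,\Sigma_c)$ with respect to $N(0,I)$, and let $\mathbb E_c$ be expectation under $N(0,\Sigma_c)$. Since $\Sigma_c,\Sigma_{c'}\prec2I$, the following Gaussian integral converges:
$$\mathbb E_{c'}h_c=\det(\Sigma_c+\Sigma_{c'}-\Sigma_c\Sigma_{c'})^{-1/2}=\det(I-c^\top c')^{-1}\le(1-\|c'\|)^{-r}. \tag{3}$$

Choose $\beta\in(0,1)$ with $b\big(\beta-r\log(1-\beta)\big)\le\alpha/4$. The function $(c,c')\mapsto\mathbb E_{c'}\log h_c$ is continuous on the compact set $\mathcal C^2$. It equals $-\frac12\log\det\Sigma_{c'}$ when $c=c'$. So there is a finite set $\mathcal N\subset\mathcal C$ with
$$\max_{c\in\mathcal N}\mathbb E_{c'}\log h_c\ge-\tfrac12\log\det\Sigma_{c'}-\beta\qquad\text{for all }c'\in\mathcal C. \tag{4}$$

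**A bound summed over all graphs.** For $f=(f^1,\dots,f^m)$ with $f^i\in\mathbb R^{rn}$, and for $u<v$, define
$$a_{uv}=\sum_{c\in\mathcal N}\prod_{i=1}^mh_c(f^i_u,f^i_v),\qquad W=1+\frac1{n^2}\sum_{u<v}a_{uv},\qquad Z_F=\prod_{uv\in F}\frac{a_{uv}}W .$$
For every $f$,
$$\sum_Fn^{-e(F)}Z_F=\prod_{u<v}\Big(1+\frac{a_{uv}}{nW}\Big)\le\exp(n).$$
Let $\mathbb E_X$ denote expectation when the $f^i$ are independent samples from $N(0,X)$. Averaging over white noise gives
$$\sum_Fn^{-e(F)}\,\mathbb E_IZ_F\le\exp(n). \tag{5}$$

**Exceptional graphs contribute heavily.** Let $F$ be $\rho$-exceptional, with witness $X$. Multiply $X$ on both sides by the block diagonal matrix with blocks $X_v^{-1/2}$. This leaves $\log\det X-\mathcal B_F(X)$ unchanged. Afterwards
$$X_v=I,\qquad X\succeq b^{-2}I,\qquad\|X\|_F\le b\rho n .$$
In particular, every off-diagonal block $X_{uv}$ lies in $\mathcal C$.

At most $(b\rho n/\beta)^2$ pairs have $\|X_{uv}\|>\beta$. By (3), these pairs have $\mathbb E_Xa_{uv}\le|\mathcal N|b^{2rm}$. All other pairs have $\mathbb E_Xa_{uv}\le|\mathcal N|(1-\beta)^{-rm}$. For $K_0$ large we have $(b\rho/\beta)^2b^{2rm}\le1$ for every $m\ge1$, and so
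$$\mathbb E_XW\le3|\mathcal N|(1-\beta)^{-rm}.$$

The relative entropy of $N(0,X)^{\otimes m}$ with respect to $N(0,I)^{\otimes m}$ is $-\frac m2\log\det X$. A change of measure, Jensen's inequality and (4) now give
$$\begin{aligned}
\log\mathbb E_IZ_F&\ge\tfrac m2\log\det X+\sum_{uv\in F}\mathbb E_X\log a_{uv}-e(F)\log\mathbb E_XW\\
&\ge\tfrac m2\big(\log\det X-\mathcal B_F(X)\big)-e(F)\big(m\beta-rm\log(1-\beta)+\log(3|\mathcal N|)\big)\\
&\ge\alpha mn/4-bn\log(3|\mathcal N|).
\end{aligned}$$
The last step uses $e(F)\le bn$. Substitute this into (5), and take $K_0\ge1+b\log(3|\mathcal N|)$. ∎

### 5.2 Operators of range one

**Lemma 5.3.** *For all $s$ and $\varepsilon\in(0,1]$ there are $b,\alpha,g$ with the following property. Let $\rho\ge n^{-1/4}$. Let $F$ have girth above $g$ and not be $\rho$-exceptional for the parameters $r=s$, $b$, $\alpha$. Let $L$ be an $s$-bounded operator of range one on $F$ with $\widetilde L\succeq0$. Then $\langle L,Y\rangle\ge-\varepsilon n$ for every $Y\succeq0$ with diagonal entries at most $1$ and $\|Y\|_F\le\rho n/2$.*

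*Proof.* Put $\eta=\varepsilon/2s$ and replace $L$ by $L+\eta I$. This changes $\langle L,Y\rangle$ by at most $\varepsilon n/2$. Let $b=(s+1)^2+1/\eta$. Then $\|L\|\le b$ and $\eta I\preceq\widetilde L\preceq bI$.

Let $\Gamma=\widetilde L^{-1}$. It commutes with deck transformations, so its blocks $\Gamma_v$ and $\Gamma_e$ are well defined for the vertices and edges of $F$. These blocks suffice to define $\mathcal B_F(\Gamma)$ and $\langle L,\Gamma\rangle$. We need two identities, which for finite trees are standard facts about Gaussian graphical models [Lau96].

**The gradient of $\mathcal B_F$ at $\Gamma$ is $L$.** For adjacent vertices $v,u$ of the cover, let $\widetilde L^{u\setminus v}$ be the restriction of $\widetilde L$ to the component of $u$ after $v$ is removed. It is invertible because $\widetilde L\succeq\eta I$. Put
$$S_{vu}=L_{vu}\big[(\widetilde L^{u\setminus v})^{-1}\big]_{uu}L_{uv}.$$
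Taking Schur complements gives, for $e=uv$,
$$\Gamma_v^{-1}=L_{vv}-\sum_{w\sim v}S_{vw},\qquad\Gamma_e^{-1}=\begin{pmatrix}\Gamma_u^{-1}+S_{uv}&L_{uv}\\L_{vu}&\Gamma_v^{-1}+S_{vu}\end{pmatrix}.$$
The gradient of $\log\det$ at a positive definite matrix is its inverse. So the derivative of $\mathcal B_F$ at $\Gamma$ in a symmetric direction $Y'$ is
$$\sum_v\Big\langle\Gamma_v^{-1}+\sum_{w\sim v}S_{vw},\,Y'_v\Big\rangle+2\sum_{uv\in F}\langle L_{uv},Y'_{uv}\rangle=\langle L,Y'\rangle. \tag{6}$$

**The Bethe approximation is exact at $\Gamma$.** For $\theta\in[0,1]$ let $L^\theta=I+\theta(L-I)$, and let $\Gamma^\theta$ be the inverse of its lift. The quantity $\langle L^\theta,\Gamma^\theta\rangle=sn$ is constant in $\theta$. Applying (6) to $L^\theta$ gives
$$\frac{d}{d\theta}\mathcal B_F(\Gamma^\theta)=\Big\langle L^\theta,\frac{d\Gamma^\theta}{d\theta}\Big\rangle=-\langle L-I,\Gamma^\theta\rangle=\frac d{d\theta}\sum_{v\in[n]}\operatorname{tr}(\log\Gamma^\theta)_v .$$
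The last step uses $\frac d{d\theta}\log\Gamma^\theta=-(\widetilde L-I)\Gamma^\theta$, which holds because all these operators are functions of $\widetilde L$. Both functions being differentiated vanish at $\theta=0$. Hence
$$\mathcal B_F(\Gamma)=\sum_{v\in[n]}\operatorname{tr}(\log\Gamma)_v. \tag{7}$$

**Passing to the finite graph.** Let $t\in(0,1)$ be chosen below, and set $\alpha=t^2$. Define $\varphi(a)=1/\max(a,\eta)$ and $X^0=\varphi(L)$. Then $I/b\preceq X^0\preceq I/\eta$, and $\Gamma=\varphi(\widetilde L)$.

Approximate $\varphi$ and $\log\varphi$ on $[-b,b]$ by polynomials, to within $\alpha/2$. Let $g$ exceed their degrees by two. For either polynomial $P$, the girth assumption implies that $P(L)$ and $P(\widetilde L)$ have the same vertex and edge blocks. So the vertex and edge blocks of $X^0$ are within $\alpha$ of those of $\Gamma$ in operator norm. Likewise, by (7),
$$\log\det X^0=\operatorname{tr}\log\varphi(L)\ge\mathcal B_F(\Gamma)-s\alpha n .$$

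**Perturbing.** Put $X=X^0+tY$. Then $X\succeq X^0\succeq I/b$ and $X_v\preceq bI$. Also $\|X\|_F\le\sqrt{sn}/\eta+\rho n/2\le\rho n$. Since $F$ is not exceptional,
$$\mathcal B_F(\Gamma)-s\alpha n\le\log\det X^0\le\log\det X\le\mathcal B_F(X)+\alpha n .$$
The functional $\mathcal B_F$ is a signed sum of $O(n)$ log-determinants of bounded size. Along the segment from $\Gamma$ to $X$, their arguments are at least $I/b$ and move by $O(t)$. So Taylor's theorem and (6) give
$$\mathcal B_F(X)\le\mathcal B_F(\Gamma)+t\langle L,Y\rangle+O(t^2n).$$
The implied constants depend only on $s$ and $\varepsilon$. Combining the two displays yields $\langle L,Y\rangle\ge-O(tn)$. This is at least $-\varepsilon n/2$ for $t$ small. ∎

### 5.3 General operators

We reduce the range by enlarging the blocks, as in the linearization method of [HT05].

**Lemma 5.4.** *For all $s$ and $\eta>0$ there is $s'$ such that the following holds. For every $s$-bounded $L$ on $F$ with $\widetilde L\succeq0$, there are an $s'$-bounded operator $L'$ of range one on $F$ and a matrix $E$ with*
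$$\widetilde{L'}\succeq0,\qquad E^\top L'E=L+\eta I,\qquad\|E\|^2\le s' .$$
*Each row of $E$ is zero or a standard basis vector.*

*Proof.* For each nonbacktracking walk $\gamma$ of length at most $s$, store a variable $y_\gamma\in\mathbb R^s$ at its first vertex $\gamma_0$. Write $z_v$ for the variable of the length-zero walk at $v$. If $\gamma$ has positive length, let $\gamma'$ be $\gamma$ without its first vertex. Define the symmetric operator $L'$ by the quadratic form
$$\sum_\gamma z_{\gamma_0}^\top L(\gamma)y_\gamma+\eta\|z\|^2+\kappa\,\mathcal E(y),\qquad\text{where }\ \mathcal E(y)=\sum_{|\gamma|\ge1}\|y_\gamma-y_{\gamma'}\|^2 .$$
Each term involves one vertex or two adjacent vertices, so $L'$ has range one. Its lift is given by the same formula on the cover.

Telescoping over the suffixes of each walk gives $\sum_\gamma\|y_\gamma-z_{\mathrm{end}(\gamma)}\|^2\le O_s(1)\,\mathcal E(y)$. So on the cover the first sum is at least
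$$\langle z,\widetilde Lz\rangle-C\|z\|\sqrt{\mathcal E(y)}$$
for some $C=C(s)$. Taking $\kappa=C^2/4\eta$ makes $\widetilde{L'}\succeq0$.

Let $E$ send $z$ to the vector $y_\gamma=z_{\mathrm{end}(\gamma)}$. Then $\mathcal E(Ez)=0$, so $E^\top L'E=L+\eta I$. Each coordinate is copied $O_s(1)$ times, which bounds $\|E\|$. ∎

*Proof of Theorem 5.1.* When we delete edges, we also set $L(\gamma)=0$ on all walks that use them. The new lift is a direct sum of restrictions of the old one to subtrees, so it remains positive semidefinite. Choose $\delta\in(0,1)$ so that deleting $2\delta n$ edges changes the entries of any $s$-bounded $L$ by at most $\varepsilon n/3$ in total.

Take $s'$ from Lemma 5.4 with $\eta=\varepsilon/3s$. Take $b,\alpha,g$ from Lemma 5.3 for $s'$ and $\varepsilon/3$. Take $K_0$ from Lemma 5.2. Let $m=\lceil K_1\log D\rceil$ for a large constant $K_1$, and let $\rho=\exp(-K_0m)\ge D^{-O(1)}$.

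An exceptional graph has at most $bn$ edges. So the probability that $\mathbf H$ contains a $\rho$-exceptional subgraph is at most
$$D^{n+bn}\exp(K_0n-\alpha mn/4)\le4^{-n}.$$

Assume first that $D\le n^c$, for a small constant $c>0$. Then $\rho\ge n^{-1/4}$. Let $j=\lfloor\delta n/g\rfloor$. The probability that $\mathbf H$ contains $j$ edge-disjoint cycles of length at most $g$ is at most
$$D^n(gD^g)^j/j!\le4^{-n},$$
provided $c<\delta/4g$.

Suppose neither event occurs. Delete from $G$ its edges outside $\mathbf H$, and then the edges of a maximal edge-disjoint family of cycles of length at most $g$. This removes at most $2\delta n$ edges. The remaining graph $F\subseteq\mathbf H$ has girth above $g$ and is not exceptional.

Let $L_F$ be the remaining operator, and apply Lemma 5.4 to it. The matrix $Y=EXE^\top$ is positive semidefinite with diagonal entries at most $1$. For $K$ large it has $\|Y\|_F\le s'D^{-K}n\le\rho n/2$. All entries of $X$ lie in $[-1,1]$, so Lemma 5.3 gives
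$$\langle L,X\rangle\ge\langle L_F,X\rangle-\frac{\varepsilon n}3=\langle L',Y\rangle-\eta\operatorname{tr}X-\frac{\varepsilon n}3\ge-\varepsilon n .$$

If instead $D>n^c$, take $K\ge1/c$. Then $\|X\|_F\le1$, so $|\langle L,X\rangle|\le\|L\|_F=O(\sqrt n)$. ∎

### 5.4 Counting outlier eigenvalues

**Corollary 5.5.** *On the event of Theorem 5.1, every operator $L$ as in that theorem satisfies $L+\Lambda+Z\succeq0$ for some diagonal $\Lambda\succeq0$ with $\operatorname{tr}\Lambda\le\varepsilon n$ and some symmetric $Z$ with $\|Z\|_F\le C D^K$. Here $C=C(s)$.*

*Proof.* Let $Cn$ bound the sum of the absolute values of the entries of $L$. We claim that for all $X\succeq0$,
$$\langle L,X\rangle+\varepsilon n\max_iX_{ii}+CD^K\|X\|_F\ge0 .$$
By homogeneity assume $\max_iX_{ii}=1$. If $\|X\|_F\le D^{-K}n$, use Theorem 5.1. Otherwise use $\langle L,X\rangle\ge-Cn$.

The left side is the maximum of $\langle L+\Lambda+Z,X\rangle$ over the compact convex set of admissible pairs $(\Lambda,Z)$. Apply the minimax theorem, with $X$ ranging over positive semidefinite matrices of trace one. ∎

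In particular, after deleting the at most $\sqrt\varepsilon n$ coordinates where $\Lambda$ exceeds $\sqrt\varepsilon$, the matrix $L$ has only $D^{O(1)}$ eigenvalues below $-2\sqrt\varepsilon$.

## 6 Weighting paths

Paths in this section are unoriented.

**Lemma 6.1.** *Let $\mathbb T$ be unimodular with $\mathbb E\deg(o)<\infty$, and let $p<1$ satisfy $\Pr[p_c(\mathbb T)<p]>0$. There is $c>0$ such that for every $\ell\ge1$ there are $R_0,N\ge1$ and a rule assigning a weight $w(\gamma)\in[0,1]$ to each path of length $\ell$ in any locally finite graph, with these properties.*

1. *The weight of $\gamma$ depends only on its radius-$R_0$ neighborhood. It vanishes if that neighborhood has more than $N$ vertices.*
2. *The paths through any vertex have total weight at most $p^{-\ell}$.*
3. *On $\mathbb T$, the paths with endpoint $o$ have expected total weight at least $c\,p^{-\ell}/(\ell+1)$.*

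By the first property, the weights are computable in polynomial time and are supported on a subgraph of maximum degree at most $N$.

*Proof.* **The rule.** Declare each edge open independently with probability $p$. Then select vertex-disjoint open paths of length $\ell$ in rounds, as in Luby's algorithm [Lub86]. A path is *available* if it is open and disjoint from all paths selected so far. In each round, every available path draws a fresh uniform number. It is selected if its number exceeds those of all other available paths that meet it.

Let $\theta_t(\gamma)$ be the probability that $\gamma$ is selected within $t$ rounds. It is at most $p^\ell$, and it depends only on the neighborhood of $\gamma$ of radius $R_0=2\ell t$. Set $w(\gamma)=p^{-\ell}\theta_t(\gamma)$ if this neighborhood has at most $N$ vertices, and $w(\gamma)=0$ otherwise. The first property is immediate. The second holds because the selected paths are disjoint.

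**Infinite clusters have excess degree.** Run the process on $\mathbb T$. Let $V_\infty$ be the set of vertices in infinite open clusters, and let $\deg_1$ denote degree in the open subgraph. We claim that
$$\kappa:=\mathbb E\big[(\deg_1(o)-2)\mathbf 1_{o\in V_\infty}\big]>0 .$$
The event $o\in V_\infty$ has positive probability. Conditioned on it, the cluster of $o$ is an infinite unimodular tree. If the claim fails, Fact 3.1 shows that this cluster almost surely contains at most two rays from $o$. Any further independent thinning then leaves $o$ in a finite cluster. So $p_c(\mathbb T)\ge p$ almost surely, which is a contradiction.

**Many vertices are covered.** Let $S$ be the set of vertices on paths that are eventually selected. Each path meets finitely many others, so almost surely no path stays available forever. Delete the open edges that touch $S$, and let $\deg_2$ denote degree in what remains. The remaining components have no path of length $\ell$, so they are finite trees and have average degree below $2$. Mass transport gives
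$$\mathbb E\big[(\deg_2(o)-2)\mathbf 1_{o\in V_\infty}\big]\le0,\qquad\mathbb E[\deg_1(o)-\deg_2(o)]\le2\,\mathbb E[\deg(o)\mathbf 1_{o\in S}].$$
Hence $\mathbb E[\deg(o)\mathbf 1_{o\in S}]\ge\kappa/2$. Since $\deg(o)$ is integrable, $\Pr[o\in S]\ge c$ for some $c>0$ that does not depend on $\ell$.

By mass transport along the selected paths, $o$ is an endpoint of one with probability at least $2c/(\ell+1)$. Taking $t$ and then $N$ large loses at most half of this probability. This proves the third property. ∎

## 7 Robust recovery with optimal accuracy

In this section $\mathbb T$ is the Poisson$(d)$ tree, $\pi$ is uniform, and $T=\lambda I+\frac{1-\lambda}k\mathbf 1\mathbf 1^\top$ has positive entries. A transition matrix of this form is called a *Potts channel*. It is nontrivial if its parameter is nonzero.

Let $\mathrm{acc}^\star$ be the limit, as $t\to\infty$, of the best probability of guessing $x_o$ from the first $t$ levels of the tree and the colors at depth $t$. No estimator has higher asymptotic accuracy on the uncorrupted block model, even up to a permutation of the colors [MNS16, GP23].

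**Fact 7.1** ([YP23] for $k=2$; [GP23, Theorem 1] for $k\ge3$). *Suppose $d\lambda^2>1$, and either $k=2$ or $d\lambda^2>1+C_0\max\{\lambda,1/k\}\log k$, where $C_0$ is an absolute constant. Then the limit is still $\mathrm{acc}^\star$ when the colors at depth $t$ are seen only through independent uses of a fixed nontrivial Potts channel.*

**Theorem 7.2.** *Under the hypotheses of Fact 7.1, for every $\varepsilon>0$ there are $R,K$, $\delta>0$ and a randomized algorithm such that the following holds for every $D$-spread $\mathbf H$, with probability at least $1-2^{-n}$. On any $G$ with at most $\delta n$ edges outside $\mathbf H$, the algorithm outputs at most $\exp(D^K)$ colorings in time $\exp(D^K)\,\mathrm{poly}(n)$. For each $x$ such that $(G,x)$ is $(R,\delta)$-faithful, with probability $1-o(1)$ one of them agrees with $x$ on at least $(\mathrm{acc}^\star-\varepsilon)n$ vertices.*

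We start belief propagation from softly rounded sums over nonbacktracking walks, an idea taken from [HHMRS26]. The new step is to locate these sums using Corollary 5.5.

*Proof.* **Ideal messages.** Let $y_v\in\mathbb R^k$ be the indicator vector of $x_v$ minus $\mathbf 1/k$. For a directed edge $e=(u,v)$, put
$$z_\ell(e)=(d\lambda)^{-\ell}\sum_\gamma y_{\gamma_\ell}. \tag{8}$$
The sum is over nonbacktracking walks of length $\ell$ with $\gamma_0=v$ and $\gamma_1\ne u$.

On $\mathbb T$, for $e$ pointing away from the root, this is the Kesten–Stigum martingale. Its increments have second moment $O((d\lambda^2)^{-\ell})$. So it has an $L^2$ limit $z_\infty(e)$, and $\mathbb E[z_\infty(e)\mid x_v]=y_v$.

Given $z(e)\in\mathbb R^k$, draw a symbol $i\in[k]$ with probability proportional to $\exp(\beta z(e)_i)$. For $z=z_\infty$, symmetry shows that the symbol is the output of a Potts channel applied to $x_v$. The probability that it equals $x_v$ has derivative $(k-1)/k^2$ at $\beta=0$. So we can fix $\beta>0$ for which this channel is nontrivial.

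Suppose the radius-$t$ ball around a vertex $v$ is a tree with at most $N$ vertices. Given messages $z$, draw independent symbols on the edges entering depth $t$, and make the best guess of $x_v$ for that channel. Let $\Phi_v(z)$ be the distribution of this guess. For all other $v$, let $\Phi_v(z)$ be uniform.

The subtrees below depth $t$ are independent given the colors of their roots. So by Fact 7.1 we can fix $t$ and $N$ with
$$\mathbb E\,\Phi_o(z_\infty)_{x_o}\ge\mathrm{acc}^\star-\varepsilon/5 .$$

On a finite graph put $\mathrm{Acc}(z)=\frac1n\sum_v\Phi_v(z)_{x_v}$. Each $\Phi_v$ is a Lipschitz function of at most $N$ messages, and each message is used by at most $N^t$ vertices. Hence, for a constant $C_1$ that does not depend on $\ell$,
$$|\mathrm{Acc}(z)-\mathrm{Acc}(z')|\le C_1\|z-z'\|_F/\sqrt n. \tag{9}$$

**Truncation.** Fix $a>1$ with $a^3<d\lambda^2$. Call a vertex *light* if, for each $j\le\ell$, at most $a^\ell d^j$ nonbacktracking walks of length $j$ start there. Otherwise call it *heavy*. Let $z^\sharp$ be given by (8), restricted to walks all of whose vertices are light.

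We can write $z^\sharp=(d\lambda)^{-\ell}Py$, where $y$ is viewed as an $n\times k$ matrix and $P$ is a local operator on the subgraph of light vertices. It has one input coordinate per vertex, and one output coordinate for each edge entering a light vertex. Its row sums are at most $(ad)^\ell$.

Each block $P(\gamma)$ has squared norm at most $a^\ell d$. At most $a^{2\ell}d^\ell$ retained walks visit a given vertex at a given step. So Lemma 3.3 gives
$$\|\widetilde P\|\le\nu:=(\ell+1)\sqrt{a^{3\ell}d^{\ell+1}},\qquad\text{and}\qquad\nu/|d\lambda|^\ell\to0\ \text{ as }\ell\to\infty .$$

On $\mathbb T$, the size of generation $j$ divided by $d^j$ has every moment bounded uniformly in $j$. So $\Pr[o\text{ heavy}]$ decays faster than any exponential in $\ell$. By mass transport and Cauchy–Schwarz, the expected number of heavy vertices within distance $t+\ell$ of $o$ is at most $O(d^{t+\ell})\Pr[o\text{ heavy}]^{1/2}$, which tends to zero. Thus for large $\ell$,
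$$\mathbb E\,\Phi_o(z^\sharp)_{x_o}\ge\mathrm{acc}^\star-2\varepsilon/5 .$$
The random variable here lies in $[0,1]$ and is determined by the colored ball of radius $R=t+2\ell$. So if $\delta\le\varepsilon/5$, every faithful input has
$$\mathrm{Acc}(z^\sharp)\ge\mathrm{acc}^\star-3\varepsilon/5. \tag{10}$$

**Recovering a subspace.** Put $\eta=\varepsilon/(15kC_1)$. Fix $\ell$ large enough that (10) holds and $\sqrt{\nu^2+2}\le\eta|d\lambda|^\ell$. Then fix $\varepsilon_1\in(0,1]$ with $(ad)^\ell\sqrt{\varepsilon_1}\le\eta|d\lambda|^\ell$.

The algorithm minimizes $\|Z\|_F$ subject to
$$\nu^2I-PP^\top+\Lambda+Z\succeq0,\qquad\Lambda\succeq0\text{ diagonal},\qquad\operatorname{tr}\Lambda\le\varepsilon_1n .$$
By Corollary 5.5, the minimum is at most $D^{O(1)}$ when $\delta$ is small.

Let $P_1$ be $P$ with zeros in the at most $\varepsilon_1n$ rows where $\Lambda$ exceeds $1$. Then $P_1P_1^\top$ has at most $\|Z\|_F^2$ eigenvalues above $\nu^2+2$. Let $U$ be the span of their eigenvectors. For every $y'\in[-1,1]^n$,
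$$\mathrm{dist}(Py',U)\le\|(P-P_1)y'\|+\sqrt{\nu^2+2}\,\|y'\|\le2\eta|d\lambda|^\ell\sqrt n .$$
So each of the $k$ columns of $z^\sharp$ is within $2\eta\sqrt n$ of $U$. Each also has norm $O(\sqrt n)$.

**Rounding.** Enumerate an $\eta\sqrt n$-net of the ball of that radius in $U$. For each $k$-tuple $z$ of net points, output a coloring drawn from the product of the distributions $\Phi_v(z)$. This gives $\exp(D^{O(1)})$ colorings.

One tuple satisfies $\|z-z^\sharp\|_F\le3\eta\sqrt{kn}$. By (9) and (10), it has $\mathrm{Acc}(z)\ge\mathrm{acc}^\star-4\varepsilon/5$. Hoeffding's inequality completes the proof. ∎

## A On the dependence on the spread

**Proposition A.1.** *Consider two symmetric communities with $d\ge1$. Fix an integer $m\ge1$, let $m$ divide $n$, and put $D=2dm$. There is a random pair $(\mathbf H,x)$ such that $\mathbf H$ is $D$-spread, the pair is $(R,\delta)$-faithful with high probability for all fixed $R$ and $\delta>0$, and every estimator $\sigma(\mathbf H)$ has $\mathbb E\,\mathrm{corr}(\sigma,x)\le d/D$.*

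*Proof.* Take the disjoint union of $m$ independent block model samples on $n/m$ vertices each. Given the colors, the edges are independent with probability at most $2dm/n$. So the union is $D$-spread, and it is faithful by Fact 3.2.

Write the colors as $\pm1$, and let $\sigma'=\sigma-\bar\sigma\mathbf 1$. Then $\mathrm{corr}(\sigma,x)=\langle\sigma',x\rangle^2/(2n^2)$. Negating $x$ on one part preserves the joint law of $(\mathbf H,x)$. So the contributions of different parts to $\langle\sigma',x\rangle$ are orthogonal random variables. Cauchy–Schwarz on each part gives
$$\mathbb E\langle\sigma',x\rangle^2\le\frac nm\,\mathbb E\|\sigma'\|^2\le\frac{n^2}m .$$
Hence $\mathbb E\,\mathrm{corr}(\sigma,x)\le1/(2m)=d/D$. ∎

So the correlation in Theorem 4.2 must decay polynomially in $D$. Taking $m$ large also shows that the list in Theorem 7.2 cannot be replaced by a single coloring.

## B On the definition of weak recovery

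Let $\phi_1,\dots,\phi_k$ be the rows of a matrix whose columns form a $\pi$-orthonormal basis of mean-zero eigenvectors of $T$. For a coloring $x$, let $\mathcal G(x)$ be the $n\times n$ matrix with entries $\langle\phi_{x_u},\phi_{x_v}\rangle$. Weak recovery in [MRW24] asks for a random coloring $\hat x$ with
$$\langle\mathbb E\,\mathcal G(\hat x),\mathcal G(x)\rangle\ge\Omega(1)\,\|\mathbb E\,\mathcal G(\hat x)\|_F\,\|\mathcal G(x)\|_F .$$

Set $\hat x_v=1$ if $\sigma_v=1$, and $\hat x_v=2$ otherwise. Since $\mathbb E\sigma=0$,
$$\mathbb E\,\mathcal G(\hat x)\succeq\tfrac14\|\phi_1-\phi_2\|^2\,\mathbb E\sigma\sigma^\top .$$
Here $\phi_1\ne\phi_2$, because these eigenvectors together with $\mathbf 1$ span $\mathbb R^k$. Also $\mathcal G(x)\succeq\psi(x)\psi(x)^\top$, and both Frobenius norms are $O(n)$.

In the block model, $D$ is constant and $\bar\psi=o(1)$ with high probability. So (2) gives $\mathbb E\langle\sigma,\psi(x)\rangle^2=\Omega(n^2)$, and the required inequality follows. Together with Fact 3.2, this shows that the main theorem of [MRW24] is the special case in which $\mathbf H$ is the uncorrupted sample.
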